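# The Semidefinite Cost of Exact Robust Correlation Stress Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider the robust correlation stress test of Li, Ma and Pong, in which an $n\times n$ correlation matrix must keep the variance of a portfolio above a level $\gamma$ under every small rebalancing of $k$ stocks. The usual exact formulation needs a second semidefinite block of order $k$, which they avoided by linearizing the constraint. We ask how large the semidefinite part of an exact formulation must be when small blocks, and hence second-order cones, are free. One extra row in the existing block always suffices. We prove that this is optimal when $k\ge70$, the portfolio satisfies a diversification condition, and $\gamma$ lies below an explicit threshold $\gamma^*$. In every exact formulation, with any number of auxiliary variables, the blocks of order greater than $k/4$ then have total order at least $n+1$. The threshold is sharp: above it, the original block and finitely many second-order cones suffice. Next, for $m$ portfolios and without the unit diagonal, we show under independence and dimension conditions that the optimal order is exactly $n+m$. Finally, for bounded data with $\gamma$ bounded away from $0$ and $\gamma^*$, we show that a formulation which keeps the original block needs $e^{\Omega(k)}$ second-order cone blocks even to approximate the constraint within a constant factor. For approximation in the variance level, $e^{O(k)}$ linear inequalities suffice.

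## 1 Introduction

A robust optimization model is useful only if its infinitely many constraints can be rewritten in a form that a solver accepts. Under ellipsoidal uncertainty, a linear inequality becomes a second-order cone constraint, while a quadratic inequality becomes a semidefinite constraint by the S-lemma; see [3, 4]. Since semidefinite constraints are much more expensive, it is common to replace them by conservative second-order cone constraints. It is then natural to ask whether exactness had to be given up.

In this paper, we answer this question for the stress test in [13, Section 6.1]. Let $\mathcal E^n$ be the set of $n\times n$ correlation matrices, let $D=\mathrm{Diag}(\sigma)\succ0$ hold the volatilities, and let $w$ be a portfolio with $e^Tw=1$. The stocks in a set $T$ of size $k\ge2$ may be traded, so the possible rebalancings form the space
$$V=\{v:\ e^Tv=0,\ v_i=0\text{ for }i\notin T\}.$$
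For $\epsilon\in(0,\infty]$ and $\gamma>0$, define
$$F(\epsilon,\gamma)=\{X\in\mathcal E^n:\ (w+v)^TDXD(w+v)\ge\gamma\ \text{ for all }v\in V,\ \|v\|\le\epsilon\}.$$
The exact stress test is
$$\min\ \tfrac12\|X-G\|_F^2\quad\text{s.t.}\quad X\in F(\epsilon,\gamma),\quad X_{ij}=h_{ij},\ (i,j)\in S.\tag{EST}$$
In [13], $\gamma$ is the variance of $w$ before the stress. The S-lemma describes $F(\epsilon,\gamma)$ by $X\succeq0$ and a second block of order $k$. Li, Ma and Pong considered this block too expensive when $k$ is proportional to $n$. They dropped the term quadratic in $v$ and left the exact model for future research.

Our question is the following. *If small semidefinite blocks and auxiliary variables cost nothing, how large must the rest of an exact description of $F(\epsilon,\gamma)$ be?* The answer depends on the threshold
$$\gamma^*=\Big(\sum_{i\notin T}\sigma_i|w_i|+\sigma_T\Big|\sum_{i\in T}w_i\Big|\Big)^2,\qquad \sigma_T=\min_{i\in T}\sigma_i .$$
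This is the largest possible variance after all tradable weight has been moved into the least volatile tradable stock. We also use the following diversification condition.

**(D)** In each of the two lists $(\sigma_i^2w_i^2)_{1\le i\le n}$ and $((\sigma_i^2-\sigma_T^2)w_i^2)_{i\in T}$, no term exceeds one tenth of the sum of the list.

One block of order $n+1$ and one second-order cone always suffice. This is a Schur complement argument like those used for worst-case Value-at-Risk in [7], and we claim no novelty for the device. Our main result is the matching lower bound. If $k\ge70$, $\epsilon<\infty$, $\gamma<\gamma^*$ and **(D)** holds, then the blocks of order greater than $k/4$ in any exact description have total order at least $n+1$ (Theorem 4.1). If $\gamma>\gamma^*$, the extra row is unnecessary (Theorem 3.1). For several portfolios, without the unit diagonal and under independence and dimension conditions, each portfolio costs exactly one row (Theorem 4.2).

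The earlier lower bounds known to us are of two kinds. Those of the first kind concern the total size of a formulation, through chains of faces, algebraic degree or the dimension of the set of extreme points [10, 11, 14]. They say nothing once arbitrarily many small blocks are allowed. Those of the second kind concern the largest block. Fawzi [8] proved that $\mathcal S^3_+$ has no second-order cone representation, and Averkov [1], Saunderson [15] and Scheiderer [17] developed general obstructions of this kind. No bound on the largest block can exceed $n$ here, because the S-lemma formulation has no larger block. We need a bound on one large block in the presence of unlimited small ones, and it must be accurate to a single row.

We neutralize the small blocks by a genericity argument in the spirit of [1, 8, 15]. We then bound the nullity of the large block at a suitable point by a chain of faces, and its rank at the same point by a second derivative. The two bounds add up to the required order.

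We also study approximations that keep the block $X\succeq0$, as the model in [13] does. For bounded data with $\gamma$ bounded away from $0$ and $\gamma^*$, exponentially many small blocks are needed (Theorem 5.1). The proof follows the hypercontractive approach of Fawzi [9] and of Song and Parrilo [18], with Beckner's imaginary noise [2] in place of real noise. A bilinear use of imaginary noise also appears in [6]. Lower bounds for approximating $\mathcal S^n_+$ do not apply directly, since here $X\succeq0$ is available for free.

Section 2 fixes notation and collects preliminary facts. Section 3 gives the reformulations, and Section 4 proves the exact lower bounds. Approximations are treated in Section 5, and Section 6 lists some remaining questions.

## 2 Notations and preliminaries

We write $\mathcal S^n$ and $\mathcal S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$, $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $\Pr_R$ for the orthogonal projector onto a subspace $R$. An *ellipsoid* is a set $U=\{c+Pv:\|v\|\le1\}$ with $P$ of full column rank. Its *direction space* is $\operatorname{range}P$, and $\partial U$ is its relative boundary.

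A *lift* of $K\subseteq\mathcal S^n$ is a representation
$$K=\{X:\ \exists\,\xi\text{ such that }\mathcal B(X,\xi)=0,\ \ \mathcal L_i(X,\xi)\succeq0,\ i=0,\dots,p\}$$
with affine maps $\mathcal B$ and $\mathcal L_i$. It has *type $(N,r)$* if $\mathcal L_0$ has order at most $N$ and the other blocks have order at most $r$. The number $p$ and the dimension of $\xi$ are unrestricted. A lift is *standard* if $\mathcal L_0(X,\xi)=X$. A second-order cone of dimension $j$ can be represented by at most $j$ blocks of order two [4].

Given a lift of a nonempty set $K$, fix a feasible $\xi(X)$ for each $X\in K$. Put $A_i(X)=\mathcal L_i(X,\xi(X))$ for $i\le p$, and $A_{p+1}(X)=1$. We need three known facts. The first is the factorization theorem for lifts, whose short proof is recalled in the appendix.

**Lemma 2.1.** (cf. [1, 11]) *For every affine function $\ell$ that is nonnegative on $K$, there are matrices $B_i(\ell)\succeq0$ such that*
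$$\ell(X)=\sum_{i=0}^{p+1}\operatorname{tr}\big(A_i(X)B_i(\ell)\big)\quad\text{for all }X\in K.$$
*They can be chosen to depend semialgebraically on $\ell$.*

The *coherence* of a subspace $R$ is $\mu(R)=\max_i\|\Pr_Re_i\|^2$. It is monotone under inclusion and subadditive on orthogonal sums.

**Lemma 2.2.** (cf. [16, Theorems 4.2 and 3.4]) *If $\mu(R)<1/2$, then some correlation matrix vanishes on $R$. If $|x_i|\le\frac12\|x\|_1$ for all $i$, then some correlation matrix vanishes on $x$.*

In the next lemma, expectations and norms refer to the uniform measure on $\{\pm1\}^d$, and $\mathrm i=\sqrt{-1}$. It is Beckner's inequality in bilinear form.

**Lemma 2.3.** (cf. [2]) *For $0<\rho\le1$ and real functions $f,g$ on $\{\pm1\}^d$,*
$$\Big|\mathbb E_{s,x}\,f(s)g(x)\prod_{j=1}^d(1+\mathrm i\rho s_jx_j)\Big|\le\|f\|_{1+\rho^2}\,\|g\|_{1+\rho^2}.$$

Finally, we define a vector attached to $\gamma^*$. With $\operatorname{sign}0=1$, let $y^*_i=\operatorname{sign}w_i$ for $i\notin T$, and $y_i^*=(\sigma_T/\sigma_i)\operatorname{sign}\sum_{j\in T}w_j$ for $i\in T$. For $\gamma<\gamma^*$, put
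$$\bar y=\sqrt{\gamma/\gamma^*}\;y^*,\qquad a_i=\sqrt{1-\bar y_i^2}>0 .$$
Then
$$\bar y^TD(w+v)=\sqrt\gamma\quad\text{for all }v\in V.\tag{2.1}$$

## 3 Reformulations of the exact model

In this section, we give two exact reformulations. For $\epsilon<\infty$, let
$$U=\{D(w+v)/\sqrt\gamma:\ v\in V,\ \|v\|\le\epsilon\}=\{c+Pv:\|v\|\le1\}.\tag{3.1}$$
This ellipsoid has dimension $k-1$ and centre $c=Dw/\sqrt\gamma$, and its affine hull misses the origin. The set $F(\epsilon,\gamma)$ consists of the $X\in\mathcal E^n$ with $u^TXu\ge1$ on $U$.

**Proposition 3.1.** (One extra row for each portfolio) *Let $U_j=\{c_j+P_jv:\|v\|\le1\}$, $j=1,\dots,m$, be ellipsoids. A matrix $X$ satisfies $X\succeq0$ and $u^TXu\ge1$ on $\bigcup_jU_j$ if and only if there are $Y=(y_1,\dots,y_m)$ and $\Gamma\in\mathcal S^m$ with*
$$\begin{pmatrix}X&Y\\Y^T&\Gamma\end{pmatrix}\succeq0,\qquad\operatorname{diag}\Gamma=e,\qquad c_j^Ty_j-\|P_j^Ty_j\|\ge1\quad\forall j.$$

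*Proof.* The system gives $X\succeq y_jy_j^T$ and $y_j^Tu\ge1$ on $U_j$, so it is sufficient. Conversely, let $u_j$ minimize $u^TXu$ over $U_j$, and let $W$ have columns $u_j/(u_j^TXu_j)^{1/2}$. Take $Y=XW$ and $\Gamma=W^TXW$. The block matrix is $(I,W)^TX(I,W)\succeq0$. Optimality of $u_j$ gives $y_j^Tu\ge y_j^Tu_j\ge1$ on $U_j$. □

**Remark 3.1.** For $m=1$ and $\tau>0$, use the variable $\left(\begin{smallmatrix}X&\tau y\\\tau y^T&\tau^2\end{smallmatrix}\right)$ and the target $\left(\begin{smallmatrix}G&0\\0&\tau^2\end{smallmatrix}\right)$. We obtain a problem of the form (RSDP) in [13], of order $n+1$ and with fixed diagonal, so their algorithm and infeasibility test apply to it. It is feasible exactly when (EST) is. Its objective is $\frac12\|X-G\|_F^2+\tau^2\|y\|^2$, and $\|y\|^2\le n$. By strong convexity, its solution is feasible for (EST) and lies within $\tau\sqrt{2n}$ of the solution of (EST).

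We next show that the extra row can be removed above the threshold.

**Theorem 3.1.** (Exact second-order cone reformulation) *If $\epsilon<\infty$ and $\gamma>\gamma^*$, then $F(\epsilon,\gamma)$ has a standard lift of type $(n,2)$.*

*Proof.* We may assume that the set is nonempty. By the S-lemma, $X\in\mathcal E^n$ belongs to it if and only if, for some $\lambda\ge0$,
$$\begin{pmatrix}s&b^T\\b&H\end{pmatrix}:=\begin{pmatrix}c^TXc-1-\lambda&c^TXP\\P^TXc&P^TXP+\lambda I\end{pmatrix}\succeq0.\tag{3.2}$$
By the definition of $\gamma^*$, there is $v^*\in\mathbb R^{k-1}$ with $\|c+Pv^*\|_1^2=\gamma^*/\gamma<1$. Since $u^TXu\le\|u\|_1^2$ on $\mathcal E^n$, testing (3.2) with $(1,v^*)$ gives $\lambda(\|v^*\|^2-1)>0$. Hence $\lambda>0$. Also $\lambda\le\|c\|_1^2$, so the feasible pairs $(X,\lambda)$ form a compact set. The corresponding matrices $H$ therefore form a compact set of positive definite matrices.

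Every positive definite matrix is interior to a cone generated by finitely many matrices $gg^T$. By compactness, there are $g_1,\dots,g_p$ such that each of these $H$ equals $\sum_i\alpha_ig_ig_i^T$ for some $\alpha\ge0$. We claim that (3.2) can be replaced by
$$H=\sum_i\alpha_ig_ig_i^T,\qquad b=\sum_i\beta_ig_i,\qquad s\ge\sum_i\tau_i,\qquad\begin{pmatrix}\tau_i&\beta_i\\\beta_i&\alpha_i\end{pmatrix}\succeq0\quad\forall i.$$
This system implies (3.2) by summation. Conversely, given (3.2), choose $\alpha$ as above and put $z=H^{-1}b$, $\beta_i=\alpha_ig_i^Tz$ and $\tau_i=\alpha_i(g_i^Tz)^2$. Then $\sum_i\tau_i=b^TH^{-1}b\le s$, and the system holds. □

The last step is the usual conic representation of compliance in truss design [4]. The proof gives no useful bound on $p$.

## 4 Lower bounds for exact reformulations

In this section, we first prove a general criterion and then apply it twice. Fix a lift of type $(N,r)$ of a nonempty set $K\subseteq\mathcal S^n_+$. We use two kinds of valid inequalities:
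$$\ell_x(X)=x^TXx\ge0\quad(x\in\mathbb R^n),\qquad\qquad\ell_u(X)=u^TXu-1\ge0\quad(u\in\mathcal M).$$
Here $\mathcal M$ is the relative boundary or the relative interior of an uncertainty ellipsoid. We regard $\mathbb R^n$ and the sets $\mathcal M$ as disjoint parameter manifolds. For a parameter $\zeta$, we write $B_i(\zeta)=B_i(\ell_\zeta)$, and we call $X$ *tight* at $\zeta$ if $\ell_\zeta(X)=0$. By Lemma 2.1, tightness implies $\operatorname{range}B_i(\zeta)\subseteq\ker A_i(X)$ for all $i$.

Being semialgebraic, the maps $B_i$ are all analytic on a dense open subset of each parameter manifold [5]. We call the points of this subset *regular* and its connected components *cells*. For a cell $\Omega$, let
$$h_i(t)=\max_{\zeta_1,\dots,\zeta_t\in\Omega}\ \dim\sum_{j=1}^t\operatorname{range}B_i(\zeta_j),\qquad h_i(0)=0.$$
A tuple in $\Omega$ is *generic* if each of its subtuples attains the corresponding maximum for every $i$. By analyticity, the generic $t$-tuples form a dense open subset of $\Omega^t$. Submodularity of dimension, applied to a generic tuple, shows that the increments $h_i(t)-h_i(t-1)$ are nonincreasing in $t$.

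**Lemma 4.1.** (Removal of the small blocks) *If $X\in K$ is tight at every point of a generic $r$-tuple in a cell $\Omega$, then $\ell_\zeta(X)=\operatorname{tr}(A_0(X)B_0(\zeta))$ for all $\zeta\in\Omega$.*

*Proof.* For $i\ge1$, the increments of $h_i$ are nonincreasing nonnegative integers with sum at most $r$. Hence $h_i(r+1)=h_i(r)$. So, for every $\zeta\in\Omega$, the range of $B_i(\zeta)$ lies in the sum of the ranges at the given tuple. This sum lies in $\ker A_i(X)$. □

**Proposition 4.1.** (Nullity plus rank) *Let $u_1,\dots,u_m$ be regular parameters of the second kind. Let $(x_1,\dots,x_l)$ be a generic tuple in a cell of $\mathbb R^n$, where $l\ge r$ and $3l\ge n+2m$. Write $(\zeta_1,\dots,\zeta_{m+l})=(u_1,\dots,u_m,x_1,\dots,x_l)$, and suppose that the following hold.*

(a) *For each $t$, some $X_t\in K$ is tight at $\zeta_1,\dots,\zeta_{t-1}$ and at a generic $r$-tuple in the cell of $\zeta_t$, but is not tight at $\zeta_t$.*

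(b) *Some $X^\circ\in K$ of rank $n-l$ is tight at all of $\zeta_1,\dots,\zeta_{m+l}$.*

*Then $N\ge n+m$.*

*Proof.* Let $A=A_0(X^\circ)$, and let $\delta=h_0(l)-h_0(l-1)$ for the cell containing the $x_t$.

We first bound the nullity of $A$. By (a) and Lemma 4.1, $\ker A_0(X_t)$ contains the ranges of $B_0(\zeta_1),\dots,B_0(\zeta_{t-1})$ but not that of $B_0(\zeta_t)$. Hence the $m+l$ ranges span a space of dimension at least $m+l$, and $\delta\ge1$. Since the increments are nonincreasing, we also have $h_0(l)\ge\delta l$. By (b),
$$\dim\ker A\ge\max\{l+m,\ \delta l\}.\tag{4.1}$$

We next bound the rank of $A$. Let $\Pi$ be the projector onto the orthogonal complement of $\sum_{t<l}\operatorname{range}B_0(x_t)$, so that $A=\Pi A\Pi$. For $x$ near $x_l$, the tuple $(x_1,\dots,x_{l-1},x)$ is generic. Thus $\Pi B_0(x)\Pi$ has constant rank $\delta$, and it equals $b(x)b(x)^T$ for a smooth matrix function $b$ with $\delta$ columns. Write $A=\Gamma^T\Gamma$, where $\Gamma$ has $\operatorname{rank}A$ rows. Since $l\ge r$, Lemma 4.1 gives
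$$x^TX^\circ x=\|\Gamma b(x)\|_F^2\quad\text{for }x\text{ near }x_l .$$
Both sides vanish at $x_l$. Comparing second-order terms there, we obtain
$$v^TX^\circ v=\|\Gamma\,b'(x_l)[v]\|_F^2\quad\text{for all }v\in\mathbb R^n.$$
The linear map $v\mapsto\Gamma b'(x_l)[v]$ takes values in a space of dimension $\delta\operatorname{rank}A$. Therefore
$$\operatorname{rank}A\ge(n-l)/\delta.\tag{4.2}$$

We now add (4.1) and (4.2). If $\delta=1$, then $N\ge(l+m)+(n-l)=n+m$. If $\delta=2$, then $N\ge2l+(n-l)/2\ge n+m$. If $\delta\ge3$, then $N\ge3l\ge n+m$. □

To apply the criterion, we need correlation matrices with prescribed kernels. Call a pair $(y,R)$ *admissible* if $\|y\|_\infty<1$ and the subspace $\mathrm{Diag}(\sqrt{1-y_i^2})\,R$ has coherence less than $1/2$. Admissibility passes to subspaces of $R$. It is also preserved by small changes of $y$ and of a basis of $R$.

**Lemma 4.2.** *If $(y,R)$ is admissible, then there is $Z\succeq0$ with $\ker Z=R$ such that $X(y,R):=yy^T+Z$ is a correlation matrix.*

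*Proof.* Put $E=\mathrm{Diag}(\sqrt{1-y_i^2})$, $\Pi=I-\Pr_{ER}$ and $J=\mathrm{Diag}(\sqrt{1-\tau\Pi_{ii}})$. For small $\tau>0$, we have $\mu(JER)<1/2$. By Lemma 2.2, some $Y\in\mathcal E^n$ vanishes on $JER$. Then $JYJ+\tau\Pi$ is a correlation matrix with kernel exactly $ER$. Take $Z=E(JYJ+\tau\Pi)E$. □

We are now ready to prove the main result.

**Theorem 4.1.** (The extra row is necessary) *Suppose that $k\ge70$, $0<\epsilon<\infty$, $0<\gamma<\gamma^*$ and that* **(D)** *holds. Then, in every lift of $F(\epsilon,\gamma)$, the blocks of order greater than $k/4$ have total order at least $n+1$. This bound is attained.*

*Proof.* Attainment follows from Proposition 3.1. For the lower bound, merge the large blocks into one block-diagonal block. We obtain a lift of type $(N,r)$ with $r=\lfloor k/4\rfloor$, and we must show that $N\ge n+1$. We apply Proposition 4.1 with $m=1$, $\mathcal M=\partial U$ and $l=\lceil(n+2)/3\rceil$. Note that $l\ge r+1$, and that $\bar y^Tu=1$ on $U$ by (2.1).

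*Step 1: two admissible pairs.* Let $\bar\mu(R)=\mu(\mathrm{Diag}(a)R)$, and write $\bar\mu(x)$ when $R=\mathbb Rx$. This quantity is subadditive on sums that are orthogonal for $\langle x,x'\rangle_a=\sum_ia_i^2x_ix_i'$. With $\theta=\gamma/\gamma^*$, we have
$$a_i^2\sigma_i^2w_i^2=(1-\theta)\,\sigma_i^2w_i^2+\theta\,(\sigma_i^2-\sigma_T^2)w_i^2\,\mathbf 1_{i\in T}.$$
Hence **(D)** gives $\bar\mu(c)\le1/10$.

Every subspace of dimension $q\ge1$ contains a line of coherence at most $1/q$. Indeed, an extreme point of its intersection with $[-1,1]^n$ has at least $q$ coordinates equal to $\pm1$. We can therefore choose nonzero $t_1,\dots,t_r\in DV$ successively so that $c,t_1,\dots,t_r$ are $a$-orthogonal and $\bar\mu(t_j)\le1/(k-1-j)$. For $\bar R=\operatorname{span}\{c,t_1,\dots,t_r\}$, this gives
$$\bar\mu(\bar R)\le\frac1{10}+\frac r{k-1-r}<\frac12 .$$

Let $\bar u$ be the point of $\partial U$ on the ray $c+\mathbb R_+t_1$. Then $\bar\mu(\bar u)\le\frac1{10}+\frac1{k-2}$. By the Schur–Horn theorem, there is a projector of rank $l+2$ with constant diagonal. Hence some subspace of dimension $l+2$ has $\bar\mu=(l+2)/n$. Inside it, choose a subspace $\bar L$ of dimension $l$ on which $\bar y^Tx=0$ and $\langle\bar u,x\rangle_a=0$. Since $n\ge k\ge70$,
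$$\bar\mu(\bar L+\mathbb R\bar u)\le\frac13+\frac{10}{3n}+\frac1{10}+\frac1{k-2}<\frac12 .$$
Thus $(\bar y,\bar R)$ and $(\bar y,\bar L+\mathbb R\bar u)$ are admissible.

*Step 2: passing to generic position.* We seek a vector $y$, a point $u\in\partial U$ and a subspace $L$ of dimension $l$ such that:

(i) $y$ is not constant on $U$, its minimum over $U$ equals $1$ and is attained at $u$, and $u$ is regular;

(ii) $L\subseteq y^\perp$, and $(y,L+\mathbb Ru)$ is admissible;

(iii) $R_u=\operatorname{span}\{c,u,t_2,\dots,t_r\}$ has dimension $r+1$, and $(\bar y,R_u)$ is admissible.

Choose a regular $u$ close to $\bar u$, and a vector $g$ whose minimum over $U$ is attained only at $u$. Put $y=(\bar y+\tau g)/(1+\tau g^Tu)$ for small $\tau>0$, and let $L$ be the projection of $\bar L$ onto $y^\perp$. By Step 1, properties (i)–(iii) hold.

These properties survive any sufficiently small change of $L$. To see this, replace $y$ by its projection onto the new $L^\perp$, rescaled so that its minimum over $U$ is $1$. The minimizer over an ellipsoid of a nonconstant linear function is unique and depends continuously on that function. So $u$ moves only slightly and stays regular.

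We use this freedom twice. First, we arrange that $L$ contains a regular point of $\mathbb R^n$, and we choose a basis $x_1,\dots,x_l$ of $L$ in the cell of that point. Second, we perturb this basis so that it becomes a generic tuple.

*Step 3: the test matrices.* Since $y$ and $\bar y$ are both at least $1$ on $U$, all matrices $X(y,R)$ and $X(\bar y,R)$ from Lemma 4.2 belong to $F(\epsilon,\gamma)$. Also $u\notin L$, because $y^Tu=1$.

The matrix $X^\circ=X(y,L+\mathbb Ru)$ is tight at $u$, and its kernel is $(L+\mathbb Ru)\cap y^\perp=L$. This gives (b).

For $\zeta=x_t$, take $X(y,R)$ with $R$ spanned by $u$ and the $x_s$, $s\ne t$. It is tight at $u$ and at these $l-1\ge r$ points, which contain a generic $r$-tuple. It is not tight at $x_t$. This gives (a) for $x_t$.

It remains to verify (a) for $u$. The set $R_u\cap U$ is an ellipsoid of dimension $r\ge2$ centred at $c$, and $u$ lies on its relative boundary. Every neighbourhood of $u$ in this boundary spans $R_u$. Hence there are $u_1',\dots,u_r'$ in the cell of $u$ which, together with $u$, form a basis of $R_u$. Perturb them within the cell to a generic tuple, and let $R'$ be their span. For a small perturbation, $u\notin R'$ and $(\bar y,R')$ is admissible. Since $\bar y$ equals $1$ on all of $U$, the matrix $X(\bar y,R')$ is tight at $u_1',\dots,u_r'$ and not at $u$.

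Proposition 4.1 now gives $N\ge n+1$. □

**Example 4.1.** (Equal weights) Let $w=e/n$ and $k\ge70$. If all volatilities are equal, then **(D)** holds, and $\gamma/\gamma^*$ is the average entry of the unstressed correlation matrix. Theorem 4.1 then applies whenever this average lies strictly between $0$ and $1$. If the tradable volatilities are not all equal, then $\gamma^*<\|Dw\|_1^2$. For $\gamma$ strictly between these two numbers and small $\epsilon$, the set $F(\epsilon,\gamma)$ contains a neighbourhood of $ee^T$ in $\mathcal E^n$. So the case covered by Theorem 3.1 is not vacuous.

Our second application shows that different portfolios cannot share their extra rows. Here we do not fix the diagonal, so $X$ plays the role of a covariance matrix.

**Theorem 4.2.** (Several portfolios) *Let $r\ge2$, and let $U_1,\dots,U_m\subseteq\mathbb R^n$ be ellipsoids of dimension at least $r$. Let $V_0$ be the sum of their direction spaces. Suppose that their centres $c_1,\dots,c_m$ are linearly independent modulo $V_0$, and that*
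$$3\dim V_0+5m\le2n,\qquad r<n-\dim V_0-m.$$
*Then $K=\{X\succeq0:\ u^TXu\ge1\text{ on }\bigcup_jU_j\}$ has a lift of type $(N,r)$ if and only if $N\ge n+m$.*

*Proof.* Sufficiency is Proposition 3.1. For necessity, let $l=n-\dim V_0-m$, so that $l>r$ and $3l\ge n+2m$. Use the relative interiors of the $U_j$ as parameter manifolds, and choose a regular point $u_j$ in each. Choose a generic tuple $(x_1,\dots,x_l)$ in a cell of $\mathbb R^n$ whose span $L$ satisfies
$$\mathbb R^n=L\oplus V_0\oplus\operatorname{span}\{c_1,\dots,c_m\}.$$
Let $y_j$ be orthogonal to $L+V_0$, with $y_j^Tc_j=1$ and $y_j^Tc_i=0$ for $i\ne j$. For a subspace $R$, put
$$X(R)=\sum_jy_jy_j^T+\Pr\nolimits_{R^\perp}\in K.$$
This matrix is tight at a point of $U_j$, or at a point of $L$, exactly when that point lies in $R$. Its kernel is $R\cap(L+V_0)$.

Condition (b) holds with $R=L+\operatorname{span}\{u_1,\dots,u_m\}$. Condition (a) holds for $x_t$ with $R$ spanned by all the $u_j$ and the $x_s$, $s\neq t$. For $u_j$, choose a generic tuple $(u_1',\dots,u_r')$ in its cell such that $u_j,u_1',\dots,u_r'$ are linearly independent. This is possible because $U_j$ spans a space of dimension at least $r+1$. Take $R=\operatorname{span}\{u_1,\dots,u_{j-1},u_1',\dots,u_r'\}$. Independence of the centres modulo $V_0$ gives $u_j\notin R$, so (a) holds for $u_j$. Proposition 4.1 completes the proof. □

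**Remark 4.1.** Suppose that the portfolios share $k\ge3$ tradable stocks and are independent modulo $V$. Assume also that $3(k-1)+5m\le2n$ and $2k+m\le n+1$. Then the least possible $N$ is $n+m$ for every $2\le r<k$, whereas the S-lemma gives $N=n$ as soon as $r=k$. So the restriction on the order of the free blocks in Theorem 4.2 is sharp. Already for $k=3$, the optimal order can be about $7n/5$.

## 5 Approximate reformulations

In this section, we keep the block $X\succeq0$ and ask whether small blocks can at least approximate the exact constraint. We begin with a lemma on factorizations over the cube.

**Lemma 5.1.** *Let $M(s,x)=\sum_{i=1}^p\operatorname{tr}(A_i(s)B_i(x))$ on $\{\pm1\}^d\times\{\pm1\}^d$, with positive semidefinite factors of order at most $r$. Suppose that, for each $x$, the function $M(\cdot,x)$ is a constant plus a quadratic form. Suppose also that all row and column averages of $M$ are at most $\Delta>0$, and that $\mathbb E_xM(x,x)\ge\kappa\Delta d$ for some $\kappa\in(0,1]$. Then*
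$$\log p\ge\kappa d/15-5r/\kappa.$$

*Proof.* We may assume that $\kappa d\ge5$. Put $\rho^2=5/(\kappa d)$, $\eta=\frac14e^{-5/(2\kappa)}$ and $\Phi(s,x)=\prod_j(1+\mathrm i\rho s_jx_j)$. Only Fourier degrees $0$ and $2$ occur in $M(\cdot,x)$. Hence
$$\mathbb E\,M\Phi=(1+\rho^2)\,\mathbb EM-\rho^2\,\mathbb E_xM(x,x)\le-3\Delta.\tag{5.1}$$

Consider one term $\operatorname{tr}(A(s)B(x))$. After restricting to the range of $\mathbb EA$ and applying a congruence, we may assume that $\mathbb EA=I$. Partition the unit sphere into at most $(3/\eta)^r$ classes of diameter at most $2\eta$. Grouping eigenvectors by class gives $B(x)=\sum_\omega B_\omega(x)$. Discard the classes for which $m_\omega=\mathbb E\operatorname{tr}B_\omega$ vanishes, and put
$$\bar B_\omega=\mathbb EB_\omega/m_\omega,\qquad f_\omega(s)=\operatorname{tr}(A(s)\bar B_\omega),\qquad g_\omega(x)=\operatorname{tr}B_\omega(x)/m_\omega .$$
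The functions $f_\omega$ and $g_\omega$ are nonnegative with mean one. They are at most $\Delta/m_\omega$, because $m_\omega f_\omega$ and $m_\omega g_\omega$ are the row and column averages of $\operatorname{tr}(AB_\omega)\le M$.

The matrix $B_\omega(x)-\operatorname{tr}B_\omega(x)\,\bar B_\omega$ has trace norm at most $4\eta\operatorname{tr}B_\omega(x)$. Moreover, $\mathbb E_s|\operatorname{tr}(A(s)H)|$ is at most the trace norm of $H$ for every symmetric $H$. Collecting the classes of all $p$ terms, we obtain at most $p'=p(3/\eta)^r$ products, with
$$\sum_\omega m_\omega=\mathbb EM\le\Delta,\qquad\mathbb E\Big|M-\sum_\omega m_\omega f_\omega g_\omega\Big|\le4\eta\Delta .$$

Let $\theta=2\rho^2/(1+\rho^2)\le1$. Lemma 2.3 gives $|\mathbb Ef_\omega g_\omega\Phi|\le(\Delta/m_\omega)^\theta$. Since $4\eta|\Phi|\le4\eta e^{\rho^2d/2}=1$, it follows from (5.1) and concavity that
$$3\Delta\le\Delta+\sum_\omega m_\omega^{1-\theta}\Delta^\theta\le\Delta+\Delta\,(p')^{\theta}.$$
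Thus $\log p'\ge(\log2)/(2\rho^2)\ge\kappa d/15$. Finally, $\log(3/\eta)\le5/\kappa$. □

**Theorem 5.1.** (Approximation without the extra row) *Let $\Lambda\ge2$, and suppose that*
$$\Lambda^{-1}\le\sigma_i\le\Lambda,\qquad\|w\|_1\le\Lambda,\qquad\Lambda^{-1}\le\epsilon\le\Lambda,\qquad\Lambda^{-1}\le\gamma'\le\gamma\le(1-\Lambda^{-1})\gamma^*.$$
*There are positive constants $C_1,C_2,C_3$, depending only on $\Lambda$, for which the following hold.*

(i) *If $F(\infty,\gamma)\subseteq K\subseteq F(\epsilon,\gamma')$ and $K$ has a standard lift with $p$ further blocks of order at most $r$, where $r\ge1$, then $\log(p+1)\ge C_1k-C_2r$.*

(ii) *If $\sqrt\gamma-\sqrt{\gamma'}\ge\Lambda^{-1}$, then some $K$ with $F(\epsilon,\gamma)\subseteq K\subseteq F(\epsilon,\gamma')$ is cut out of $\mathcal E^n$ by at most $e^{C_3k}$ linear inequalities.*

*Proof.* (i) Implied constants depend only on $\Lambda$. By increasing $C_2$, we may assume that $d=\lfloor k/2\rfloor$ is large. Number the stocks so that $1,\dots,2d\in T$. For $s,x\in\{\pm1\}^d$, put
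$$z_s=\sum_{j=1}^ds_j(a_{2j-1}e_{2j-1}-a_{2j}e_{2j}),\qquad u_x=Dw+\frac\epsilon{\sqrt{2d}}\sum_{j=1}^dx_jD(e_{2j-1}-e_{2j}).$$
Since $\Lambda^{-1/2}\le a_i\le1$, we have
$$u_x^Tz_s=z_s^TDw+\sum_jb_js_jx_j,\qquad|z_s^TDw|\le\Lambda^2,\qquad b_j=\Theta(d^{-1/2}),\tag{5.2}$$
with positive $b_j$ independent of $s$ and $x$. Let $\mathcal Z=\{z:|z_i|\le a_i\ \forall i\}$. For $z\in\mathcal Z$, relation (2.1) shows that
$$X(z)=\bar y\bar y^T+zz^T+\mathrm{Diag}(a_i^2-z_i^2)\in F(\infty,\gamma)\subseteq K.$$

Lemma 2.1 gives matrices $\Psi_x\succeq0$ such that
$$u_x^TXu_x-\gamma'=\operatorname{tr}(\Psi_xX)+M_x(X)\quad\text{for all }X\in K,$$
where $M_x(X)\ge0$ is the contribution of the $p+1$ small blocks. Put $M(s,x)=M_x(X(z_s))$. This is a constant plus a quadratic form in $s$. Choose $C_0=O(1)$ with $\gamma+\|u_x\|^2\le C_0$ for all $x$. Then $M(s,x)\le C_0+(u_x^Tz_s)^2$, so by (5.2) all row and column averages are $O(1)$. In view of Lemma 5.1, it remains to prove that $M(x,x)=\Omega(d)$. In other words, the free block $X\succeq0$ must leave a constant fraction of the slack to the small blocks.

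Fix $x$ and write $u=u_x$. Let $q(z)=(u^Tz)^2-z^T\Psi_xz$, with associated bilinear form $q(\cdot,\cdot)$. Then
$$M_x(X(z))=q(\bar y)-\gamma'+q(z)+\sum_i(a_i^2-z_i^2)\,q(e_i).\tag{5.3}$$
The left side is nonnegative, so
$$q(z)\ge-C_0\quad\text{for all }z\in\mathcal Z.\tag{5.4}$$

Next, $\sum_ia_i|u_i|\ge u^Tz_x=\Omega(\sqrt d)$, while each $a_i|u_i|$ is $O(1)$. By Lemma 2.2, there is $Z\succeq0$ with $Z_{ii}=a_i^2$ and $Zu=0$. The matrix $\bar y\bar y^T+Z$ belongs to $F(\infty,\gamma)$, and nonnegativity of $M_x$ at this matrix gives
$$q(\bar y)\ge\gamma'.\tag{5.5}$$

Put $t=u^Tz_x/\sqrt\gamma=\Theta(\sqrt d)$ and $\hat z=z_x/t$. Since $u^T(\hat z-\bar y)=0$, we have $q(\hat z-\bar y)\le0$, that is, $2q(\hat z,\bar y)\ge q(\hat z)+q(\bar y)$. Let $\alpha=1/(2\sqrt\Lambda)$ and $\beta=\alpha+2C_0/(\alpha\gamma')$. For large $d$ we have $\beta\le t/2$, and so $\beta\hat z-\alpha\bar y\in\mathcal Z$. By (5.4),
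$$-C_0\le q(\beta\hat z-\alpha\bar y)\le(\beta-\alpha)\big(\beta q(\hat z)-\alpha q(\bar y)\big).$$
Together with (5.5), this gives $q(\hat z)\ge\alpha\gamma'/(2\beta)$. Hence $q(z_x)=t^2q(\hat z)=\Omega(d)$.

Finally, the last sum in (5.3) is at least $-\operatorname{tr}(\Psi_xX(0))$, and this is at least $-C_0$ because $M_x(X(0))\ge0$. Thus $M(x,x)\ge q(z_x)-C_0=\Omega(d)$, as required.

(ii) Let $\mathbb B=\{v\in V:\|v\|\le\epsilon\}$. For $X\in\mathcal E^n$, let $\phi(v)=\|X^{1/2}D(w+v)\|$. If $v'$ is uniform in $\mathbb B$, then $\mathbb E\phi(v')^2\le\Lambda^4+\epsilon^2\Lambda^2\le2\Lambda^4$. So $\phi(v')\le2\Lambda^2$ with probability at least $1/2$.

Suppose that $X\notin F(\epsilon,\gamma')$, so that $\phi(v)<\sqrt{\gamma'}$ for some $v\in\mathbb B$. With $\tau=1/(2\Lambda^3)$, convexity gives $\phi((1-\tau)v+\tau v')<\sqrt\gamma$ for all such $v'$. Hence $\{\phi<\sqrt\gamma\}$ occupies at least a fraction $\tau^{k-1}/2$ of $\mathbb B$.

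Sublevel sets of quadratic polynomials on $V$ form a family of VC-dimension at most $k^2$. By the net theorem of Haussler and Welzl [12], some set of $e^{O(k)}$ points of $\mathbb B$ meets every member of this family that occupies such a fraction. Imposing $\phi(v)^2\ge\gamma$ at these points defines the required $K$. □

**Remark 5.1.** The linearization in [13], with radius $\epsilon$ and level $\gamma'$, is contained in $F(\epsilon,\gamma')$ and uses $O(k)$ blocks of order two. Under the hypotheses of Theorem 5.1 and for large $k$, it therefore excludes matrices that satisfy the exact constraint at the higher level $\gamma$ and with *unlimited* rebalancing. The same is true of every conservative standard formulation with subexponentially many blocks of order two.

## 6 Conclusion and future research

In this paper, we determined the semidefinite cost of the exact robust constraint in correlation stress testing. For diversified portfolios with at least $70$ tradable stocks and $\gamma<\gamma^*$, the large blocks must have total order $n+1$, and this order suffices. For $\gamma>\gamma^*$, the original block and second-order cones are enough. Without the unit diagonal, $m$ portfolios satisfying our independence and dimension conditions cost exactly $m$ extra rows. Under the bounds of Section 5, keeping the original block makes even constant-factor approximation exponentially expensive.

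We have not treated the boundary value $\gamma=\gamma^*$, and we have not tried to optimize the constants in Theorem 4.1. It would be interesting to know the least number of cones needed in Theorem 3.1. We also do not know whether the cost in Theorem 4.2 keeps growing by one row per portfolio when $m$ is much larger than $n$. Finally, the practical performance of the formulation in Remark 3.1 remains to be tested.

## A Proof of Lemma 2.1

*Proof.* Let $\hat K$ be the convex set of feasible pairs $(X,\xi)$, and let $z_0$ lie in its relative interior. The kernel of $\mathcal L_i(z_0)$ is contained in that of $\mathcal L_i(z)$ for every $z\in\hat K$, and hence for every $z$ in the affine hull of $\hat K$. Restrict the variables to this affine hull, and compress each block to the range of $\mathcal L_i(z_0)$. The resulting system describes $\hat K$ and is strictly feasible.

Conic duality for the minimization of $\ell$ now gives $B_0,\dots,B_p\succeq0$ such that $\ell-\sum_{i\le p}\operatorname{tr}(\mathcal L_iB_i)$ is constant on $\hat K$. The constant is $\inf_K\ell\ge0$, and we take it as $B_{p+1}$. The set of all $(\ell,B_0,\dots,B_{p+1})$ with $B_i\succeq0$ that satisfy this identity on $\hat K$ is semialgebraic. Hence a semialgebraic selection exists [5]. □

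## References

[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, pp. 128–151 (2019).

[2] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, pp. 159–182 (1975).

[3] A. Ben-Tal, L. El Ghaoui and A. Nemirovski. *Robust Optimization.* Princeton University Press (2009).

[4] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, Philadelphia (2001).

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin (1998).

[6] F. Chang, Z. Li, G. Wang and M. Wang. Fourier level inequalities on the discrete cube via complex hypercontractivity and Riesz transforms. arXiv:2611.08289 (2026).

[7] L. El Ghaoui, M. Oks and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: a conic programming approach. *Oper. Res.* 51, pp. 543–556 (2003).

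[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, pp. 109–118 (2019).

[9] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* 46, pp. 1479–1489 (2021).

[10] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Rev.* 64, pp. 866–918 (2022).

[11] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, pp. 248–264 (2013).

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, pp. 127–151 (1987).

[13] Guoyin Li, A. K. C. Ma and T. K. Pong. Robust least square semidefinite programming with applications. *Comput. Optim. Appl.* 58, pp. 347–379 (2014).

[14] Guanxi Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089 (2026).

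[15] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30, pp. 1033–1047 (2020).

[16] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33, pp. 1395–1416 (2012).

[17] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5, pp. 114–139 (2021).

[18] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Math. Program.* 198, pp. 733–785 (2023).
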